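# A SHORT PROOF OF THE KIM–CHO COMPLEXITY BOUND FOR $P_*(\kappa)$ LCPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim and Cho analyzed a large-update interior point algorithm for $P_*(\kappa)$ linear complementarity problems with the kernel function $\psi(t)=\frac{t^{p+1}-1}{p+1}+e^{1/t-1}-1$, $p\in[0,1]$. We give a short, self-contained proof of their $O((1+2\kappa)(\log n)^2n^{\frac1{p+1}}\log\frac n\varepsilon)$ iteration bound. It holds for a fixed update parameter, a threshold $\tau=O(n)$, and a strictly feasible start in the $\tau$-neighborhood with $\mu^0=O(1)$. The algorithm and its step size are unchanged, and our explicit bound is smaller than the one their lemmas give. Their printed explicit bound omits a squared logarithm. We prove that version for $p=0$ and disprove it for every $p\in(0,1]$.

## 1. Introduction

Given a $P_*(\kappa)$ matrix $M\in R^{n\times n}$ and a vector $q\in R^n$, the linear complementarity problem (LCP) asks for $x,s\in R^n$ with

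$$s=Mx+q,\quad xs=0,\quad x\ge0,\quad s\ge0. \tag{1}$$

Interior point methods for this class go back to Kojima et al. [6]. Peng et al. [10] improved the complexity of large-update methods by using self-regular barriers, and Bai et al. [1] developed a scheme of analysis for eligible kernel functions in linear optimization. Kim and Cho [5] applied that scheme to (1) with the kernel above. El Ghami and Steihaug [4] and Lesaja and Roos [7] extended it to (1) for whole classes of kernels; see also [3]. Ma et al. [8] recently gave a simple analysis of a short-step method, which is a different algorithm from the one studied here.

To state the result of [5], let $\theta$ be the update parameter, $\tau$ the threshold, $\mu^0$ the initial barrier parameter and $\varepsilon$ the accuracy. Put $\nu=p+1$ and

$$\omega=1+\frac\tau n+\sqrt{\Big(\frac\tau n\Big)^2+\frac{2\tau}n},\qquad W=\Big(\frac n\nu\Big)^{1/\nu}\frac{\omega}{\sqrt{1-\theta}},\qquad L=\Big\lceil\frac1\theta\log\frac{n\mu^0}{\varepsilon}\Big\rceil .$$

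Formulas (19) and (22) of [5] give the iteration bound

$$216(1+2\kappa)\,\nu W\Big(1+\log\frac53+p\log W\Big)^2L. \tag{2}$$

Theorem 4.14 of [5] prints this as $\lceil216(1+2\kappa)\nu W\rceil L$. The squared factor is missing there, although it appears in the abstract and in Remark 4.15 of that paper. Under the same hypotheses we prove the bound

$$200(1+2\kappa)\,\nu W\Big(1+\frac25\,p\log W\Big)^2L. \tag{3}$$

This is less than half of (2), and it implies the printed bound when $p=0$. For $p>0$ the printed bound is false (Example 4.4). As in [5], these bounds count Newton steps until the algorithm stops with $n\mu<\varepsilon$. That test does not by itself give $x^Ts\le\varepsilon$, and Remark 4.3 supplies the adjustment.

The proof in [5] passes through sixteen auxiliary statements and imports eleven results. Ours has five short lemmas and imports none. Three changes account for the difference.

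* The step size is defined through a point $r$, and one use of the mean value theorem shows that the whole scaled step stays in $[r,\infty)^n$. Taylor's formula then gives the decrease. This replaces the chain from Lemma 4.2 to Theorem 4.8 of [5], and it also proves positivity of the iterates.
* The gradient of the barrier is bounded below through the distance from $v$ to $(1,\dots,1)$. This replaces the extremal result [1, Theorem 4.9].
* The effect of a $\mu$-update is bounded by the power mean inequality. This replaces the extremal result [1, Theorem 3.2].

In particular, we do not need the two nonlinear eligibility inequalities [5, Definition 2.4 (iii), (iv)], which must be verified before the theory of eligible kernels can be applied.

Several ingredients are borrowed. Lemma 2.2 is standard [2, 6]. Exponential convexity and the counting of steps by a power of the barrier come from [10]. The step size and the amount of decrease in Lemma 4.1 are those of [1, 2, 5], and Lemma 3.2 sharpens a computation in [5]. Combining a quadratic upper bound with convexity and a distance bound is the textbook analysis of gradient descent [9].

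Section 2 describes the algorithm, Section 3 proves three estimates for the kernel, and Section 4 counts the iterations.

Products, quotients and square roots of vectors are taken componentwise. We write $\mathbf 1=(1,\dots,1)^T$, $\|\cdot\|$ for the Euclidean norm, and $\log$ for the natural logarithm. Throughout, $\nu=p+1\in[1,2]$ and $\lambda=\sqrt{1+2\kappa}\ge1$.

## 2. Preliminaries

**Definition 2.1** ([6])**.** For $\kappa\ge0$, we call $M$ a *$P_*(\kappa)$ matrix* if every $h\in R^n$ satisfies

$$h^TMh\ge-4\kappa\sum_{i=1}^n\max\{h_i(Mh)_i,0\}.$$

A pair $(x,s)$ is *strictly feasible* if $s=Mx+q$ and $x,s>0$. For such a pair and $\mu>0$, set

$$v=\sqrt{\frac{xs}\mu},\qquad \psi(t)=\frac{t^\nu-1}{\nu}+e^{1/t-1}-1,\qquad \Psi(v)=\sum_{i=1}^n\psi(v_i),\qquad \sigma=\|\nabla\Psi(v)\|.$$

The search direction is given by

$$\Delta s=M\Delta x,\qquad s\Delta x+x\Delta s=-\mu v\nabla\Psi(v). \tag{4}$$

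The scaled directions $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$ then satisfy $d_x+d_s=-\nabla\Psi(v)$.

**Lemma 2.2.** *If $M$ is a $P_*(\kappa)$ matrix, then (4) has exactly one solution, and $\|d_x\|^2+\|d_s\|^2\le\lambda^2\sigma^2$.*

*Proof.* Any solution has $d_xd_s=\Delta x(M\Delta x)/\mu$. Definition 2.1 and the inequality $4ab\le(a+b)^2$ give $d_x^Td_s\ge-\kappa\|d_x+d_s\|^2$. Hence

$$\|d_x\|^2+\|d_s\|^2\le(1+2\kappa)\|d_x+d_s\|^2.$$

The same computation shows that the homogeneous system has only the zero solution, so the square system (4) is nonsingular. □

When $\sigma>0$, define $r\in(0,1)$ and the step size $\alpha$ by

$$-\psi'(r)=\Big(1+\frac1\lambda\Big)\sigma,\qquad \alpha=\frac1{\lambda^2\psi''(r)}. \tag{5}$$

The point $r$ exists and is unique because $\psi'$ increases from $-\infty$ to $0$ on $(0,1]$; see (6) below. This $\alpha$ is exactly the step size (17) of [5], where $\sigma$ is written as $2\delta$.

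**Algorithm**

```
Input: τ ≥ 1, ε > 0, 0 < θ < 1, μ⁰ > 0,
       and a strictly feasible (x⁰, s⁰) with Ψ(√(x⁰s⁰/μ⁰)) ≤ τ.
(x, s, μ) := (x⁰, s⁰, μ⁰)
while nμ ≥ ε do                        (outer iteration)
    μ := (1 − θ)μ
    while Ψ(v) > τ do                  (inner iteration)
        compute (Δx, Δs) by (4) and α by (5)
        (x, s) := (x + αΔx, s + αΔs)
```

## 3. The kernel function and its properties

Differentiation gives

$$\psi'(t)=t^p-t^{-2}e^{1/t-1},\qquad \psi''(t)=pt^{p-1}+(t^{-4}+2t^{-3})e^{1/t-1}. \tag{6}$$

Thus $\psi''$ is positive and decreasing. Since $\psi(1)=\psi'(1)=0$, the function $\Psi$ is convex and nonnegative, with $\Psi(\mathbf 1)=0$. Also, $\psi(e^\xi)$ differs by a constant from the convex function $e^{\nu\xi}/\nu+\exp(e^{-\xi}-1)$. Therefore

$$\Psi(\sqrt{ab})\le\tfrac12\big(\Psi(a)+\Psi(b)\big)\qquad\text{for all vectors }a,b>0. \tag{7}$$

The first lemma bounds the gradient from below.

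**Lemma 3.1.** *Every $v>0$ satisfies $\|v-\mathbf 1\|\le2\max\{1,\Psi(v)^{1/\nu}\}$. If $\Psi(v)\ge1$, then $2\sigma\ge\Psi(v)^{p/\nu}$.*

*Proof.* Let $D=\|v-\mathbf 1\|$. For the first claim we may assume $D\ge2$. In Taylor's formula

$$\psi(1+h)=h^2\int_0^1(1-\xi)\psi''(1+\xi h)\,d\xi,\qquad h>-1,$$

the integral decreases in $h$. As $v_i-1\le D$, we get $\psi(v_i)\ge(v_i-1)^2\psi(1+D)/D^2$. Summing over $i$ gives

$$\Psi(v)\ge\psi(1+D)\ge\int_0^D(1+\xi)^p\,d\xi-1\ge(D/2)^\nu .$$

In the last step, $[0,D/2]$ contributes at least $1$ to the integral and $[D/2,D]$ at least $(D/2)^\nu$. This proves the first claim. The second follows because convexity gives $\Psi(v)\le\nabla\Psi(v)^T(v-\mathbf 1)\le\sigma D$. □

The next lemma controls the denominator of the step size.

**Lemma 3.2.** *If $z\ge1$, $0<r\le1$ and $-\psi'(r)\le z$, then $\psi''(r)\le\frac12z(5+2\log z)^2$.*

*Proof.* Put $u=1/r\ge1$ and $y=u^2e^{u-1}$. By (6), $y=r^p-\psi'(r)\le2z$. Since $pu^{1-p}\le u\le y$,

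$$\psi''(r)=pu^{1-p}+y(u^2+2u)\le y(u+1)^2\le2z(u+1)^2.$$

Either $u\le3/2$, or else $u^2>2$ and so $e^{u-1}\le z$. In both cases $u+1\le\frac52+\log z$. □

An update of $\mu$ divides $v$ by $\sqrt{1-\theta}$. Its effect on $\Psi$ is as follows.

**Lemma 3.3.** *If $\Psi(v)\le\tau$, then $\Psi(v/\sqrt{1-\theta})\le W^\nu$. Moreover $W^\nu\ge\tau$.*

*Proof.* Let $m=(\frac1n\sum_iv_i^\nu)^{1/\nu}$. The power mean inequality gives $\frac1n\sum_i1/v_i\ge1/m$. Using $e^{1/t-1}\ge1/t$ and then Bernoulli's inequality, we obtain

$$\frac\tau n\ge\frac{m^\nu-1}\nu+\frac1m-1\ge m+\frac1m-2.$$

Since $\omega\ge1$ and $\omega+1/\omega-2=2\tau/n$, it follows that $m\le\omega$.

Put $\beta=1/\sqrt{1-\theta}$ and $A=n\omega^\nu/\nu$. Then $A\ge n\omega/2\ge\tau$ and $W^\nu=\beta^\nu A\ge\tau$. The exponential term of $\psi$ is decreasing, so

$$\Psi(\beta v)\le\Psi(v)+(\beta^\nu-1)\frac{nm^\nu}\nu\le A+(\beta^\nu-1)A=W^\nu.\qquad\square$$

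## 4. Complexity analysis

We first examine one inner iteration. A subscript $+$ marks values after the step.

**Lemma 4.1.** *Let $M$ be a $P_*(\kappa)$ matrix, let $(x,s)$ be strictly feasible, and let $\sigma>0$. Then the step defined by (4) and (5) preserves strict feasibility, and*

$$\Psi(v_+)\le\Psi(v)-\tfrac14\alpha\sigma^2.$$

*Proof.* Since $\psi'(v_i)\ge-\sigma$, (5) gives $\psi'(v_i)-\psi'(r)\ge\sigma/\lambda$. In particular $v_i>r$. As $\psi''\le\psi''(r)$ on $[r,\infty)$, the mean value theorem yields

$$v_i-r\ge\frac{\sigma}{\lambda\psi''(r)}=\alpha\lambda\sigma .$$

Let $d$ be $d_x$ or $d_s$. By Lemma 2.2, $\|d\|\le\lambda\sigma$, so the segment from $v$ to $v+\alpha d$ lies in $[r,\infty)^n$. Hence $x_+=\frac xv(v+\alpha d_x)$ and $s_+=\frac sv(v+\alpha d_s)$ are positive, and $s_+=Mx_++q$ by (4). Taylor's formula on this segment gives

$$\Psi(v+\alpha d)\le\Psi(v)+\alpha\nabla\Psi(v)^Td+\tfrac12\alpha^2\psi''(r)\|d\|^2.$$

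Now $v_+=\sqrt{(v+\alpha d_x)(v+\alpha d_s)}$. Averaging over the two choices of $d$, and using (7) and Lemma 2.2, we find

$$\Psi(v_+)\le\Psi(v)-\tfrac12\alpha\sigma^2+\tfrac14\alpha^2\psi''(r)\lambda^2\sigma^2=\Psi(v)-\tfrac14\alpha\sigma^2.\qquad\square$$

**Theorem 4.2.** *Let $M$ be a $P_*(\kappa)$ matrix, $p\in[0,1]$, $\tau\ge1$, $0<\theta<1$ and $0<\varepsilon<n\mu^0$. Suppose that $(x^0,s^0)$ is strictly feasible and $\Psi(\sqrt{x^0s^0/\mu^0})\le\tau$. Then the algorithm stops after at most*

$$200(1+2\kappa)(p+1)\,W\Big(1+\frac25\,p\log W\Big)^2\Big\lceil\frac1\theta\log\frac{n\mu^0}\varepsilon\Big\rceil$$

*inner iterations in total. Its output is strictly feasible, with $n\mu<\varepsilon$ and $\Psi(v)\le\tau$.*

*Proof.* Consider an outer iteration that starts from a strictly feasible point with $\Psi(v)\le\tau$. Let $\Psi_k$ be the value of $\Psi(v)$ after the $\mu$-update and $k$ inner iterations. By Lemmas 3.3 and 4.1, the iterates are strictly feasible and $W^\nu\ge\Psi_0\ge\Psi_1\ge\cdots$.

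Suppose a step is taken from $\Psi_k$, so that $\Psi_k>\tau\ge1$. Put $z=2\sigma$. Lemma 3.1 gives $z\ge\Psi_k^{p/\nu}\ge1$, and (5) gives $-\psi'(r)\le z$. By Lemmas 4.1 and 3.2,

$$\Psi_k-\Psi_{k+1}\ge\frac{z^2}{16\lambda^2\psi''(r)}\ge\frac{z}{8\lambda^2(5+2\log z)^2}.$$

The function $z/(5+2\log z)^2$ has derivative $(1+2\log z)/(5+2\log z)^3>0$ for $z\ge1$. We may therefore replace $z$ by $\Psi_k^{p/\nu}$, which is at most $W^p$. This gives

$$\Psi_k-\Psi_{k+1}\ge\eta\,\Psi_k^{p/\nu},\qquad\text{where }\ \eta=\frac1{8\lambda^2(5+2p\log W)^2}.$$

By concavity of $t^{1/\nu}$,

$$\Psi_k^{1/\nu}-\Psi_{k+1}^{1/\nu}\ge\frac1\nu\Psi_k^{-p/\nu}(\Psi_k-\Psi_{k+1})\ge\frac\eta\nu .$$

Since $0\le\Psi_k^{1/\nu}\le W$, the inner loop restores $\Psi(v)\le\tau$ within

$$\frac{\nu W}\eta=200(1+2\kappa)\nu W\Big(1+\frac25\,p\log W\Big)^2$$

steps. By induction this applies to every outer iteration. There are at most $L$ of them, because $n\mu^0(1-\theta)^L<n\mu^0e^{-\theta L}\le\varepsilon$. □

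**Remark 4.3.** (i) We have $W\ge1$ by Lemma 3.3, and $\log\frac53>\frac12$. Hence

$$216\Big(1+\log\frac53+p\log W\Big)^2>486\Big(1+\frac25\,p\log W\Big)^2,$$

so (3) is less than half of (2). For $p=0$, (3) equals $200(1+2\kappa)WL$, which is below the bound printed in [5, Theorem 4.14].

(ii) By Lemma 3.1, the output satisfies

$$x^Ts=\mu\|v\|^2\le\mu(\sqrt n+2\tau^{1/\nu})^2<C\varepsilon,\qquad C=\Big(1+\frac{2\tau^{1/\nu}}{\sqrt n}\Big)^2.$$

Running the algorithm with accuracy $\varepsilon/C$ therefore gives an $\varepsilon$-approximate solution, that is, a strictly feasible pair with $x^Ts\le\varepsilon$. If $\varepsilon\le n\mu^0/C$, this at most doubles $L$, so the count is still below (2).

(iii) Let $\theta$ be fixed, $\tau=O(n)$, $\mu^0=O(1)$, $n\ge2$ and $\varepsilon\le1$. Then $W=O(n^{1/\nu})$ and $C=O(n)$. With either accuracy, $\varepsilon$ or $\varepsilon/C$, the number of iterations is

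$$O\Big((1+2\kappa)(\log n)^2\,n^{\frac1{p+1}}\log\frac n\varepsilon\Big).$$

The following example is not used in the proof. It shows that both departures from the printed statement in [5] are necessary.

**Example 4.4.** Fix $p\in(0,1]$. For $n\ge2$, let $T=(4n)^{1/\nu}>2$ and take

$$M=I,\quad q=0,\quad\kappa=0,\quad\mu^0=1,\quad\theta=\tfrac34,\quad\varepsilon=\tfrac n2,$$

$$x^0=s^0=(T,\tfrac12,\dots,\tfrac12)^T,\qquad\tau=\psi(T)+2(n-1).$$

The start is admissible because $\psi(\frac12)<2$. Also $1<\tau\le6n$, so $W=O(T)$. There is one outer iteration, and $L=1$. The printed bound $\lceil216\nu W\rceil L$ is thus $O(T)$.

After the update, $\mu=\frac14$ and $v=(2T,1,\dots,1)^T$. Since $x=s$ at every iterate, $d_x=d_s=-\frac12\nabla\Psi(v)$. So $v$ keeps the form $(t,1,\dots,1)^T$, with $t_+=t-\frac12\alpha\psi'(t)$.

If $t>T$, then $\sigma=\psi'(t)\ge T^p-\frac14\ge\frac12T^p$. With $u=1/r\ge1$, (5) and (6) give

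$$e^{3u}\ge u^2e^{u-1}\ge2\sigma\ge T^p,\qquad\psi''(r)\ge u^4e^{u-1}\ge2\sigma u^2.$$

Consequently

$$0<t-t_+\le\frac1{4u^2}\le\min\Big\{\frac14,\ \frac9{4p^2(\log T)^2}\Big\}. \tag{8}$$

A step is taken only if $\psi(t)>\tau>\psi(T)$. By induction, $t>T$ before each step and $t>T-\frac14$ throughout. On the other hand, the inner loop cannot stop while $t\ge\frac32T$, because then

$$\psi(t)-\psi(T)\ge\int_T^{3T/2}\xi^p\,d\xi-1\ge2n-1>\tau-\psi(T).$$

By (8), at least $\frac29p^2\,T(\log T)^2$ steps are taken. For large $n$ this exceeds the printed bound. It also shows that, for fixed $p>0$, a single outer iteration can require order $n^{1/(p+1)}(\log n)^2$ steps of size (5).

Finally, $T^2\ge4n$ and the last value of $t$ exceeds $\frac78T$. The output therefore has $x^Ts\ge t^2/4>\frac{49}{64}n>\varepsilon$, although $n\mu<\varepsilon$.
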